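# A ONE-SIDED BARRIER METHOD WITH LAST-ITERATE RATE $1/k$ FOR MONOTONE LIPSCHITZ PROBLEMS ON COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

A feasible method is constructed for variational inequalities with a monotone Lipschitz operator, and in particular for convex–concave saddle-point problems. The feasible set is compact and convex, and may involve smooth nonlinear inequalities satisfying Slater's condition. The method has a constant step and no memory. An iteration uses two values of the operator, one linearization of the constraints, and the solutions of two auxiliary convex problems. The gap at the $k$-th iterate itself, without averaging, is proved to be $O(1/k)$. The estimate holds in any norm for which a bounded strongly convex prox-function is given, and its order is optimal in the high-dimensional Euclidean case. Memoryless schemes with smooth two-sided barriers are shown to give at best $k^{-1/2}$. The starting point is the device of dropping a barrier when the trajectory moves away from the boundary, proposed without a convergence proof by Evtushenko and Zhadan [1]. Related continuous systems are studied in [2–5]; other discrete methods are discussed in Section 3.

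## 1 CONTINUOUS FORM OF THE METHOD

Let $X\subset\mathbb E^n$ be a compact convex set with more than one point. Let $A:X\to\mathbb E^n$ be Lipschitz continuous and monotone, i.e., $\langle A(x)-A(y),x-y\rangle\ge0$. We seek $x_*\in X$ such that

$$\langle A(x_*),w-x_*\rangle\ge0\quad\text{for all }w\in X.\tag{1.1}$$

Accuracy is measured by the gap

$$\Gamma(x)=\max_{w\in X}\langle A(x),x-w\rangle .$$

This function is continuous and non-negative on $X$, and vanishes exactly at the solutions. Thus $\Gamma\to0$ implies convergence to the solution set. If $A$ is the gradient of a convex function $F$, then $F(x)-\min_XF\le\Gamma(x)$.

In this section $X=\{x:h^i(x)\le0,\ 1\le i\le m\}$, where the $h^i$ are convex and twice continuously differentiable. The set $X_0$ on which all $h^i<0$ is assumed non-empty. Let $\xi\in C^1[0,\infty)$, $\xi(0)=0$, and $\xi'(s)>0$ for $s>0$. Write $s_i=-h^i(x)$, $\xi_i=\xi(s_i)$, $t_+=\max(t,0)$, and

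$$G(x,v)=\frac12|v|^2+\sum_{i=1}^m\frac{\langle h^i_x(x),v\rangle_+^2}{2\xi_i},$$

where $|\cdot|$ is the Euclidean norm. Consider the system

$$\dot x=v(x,A(x)),\qquad v(x,p)=\arg\min_v\{\langle p,v\rangle+G(x,v)\},\qquad x(0)=x_0\in X_0.\tag{1.2}$$

The minimizer is characterized by

$$v=-p-\sum_i\lambda_ih^i_x,\qquad \lambda_i=\langle h^i_x,v\rangle_+/\xi_i.\tag{1.3}$$

Without the positive parts, these are the equations of the main method of [1]. We call its barriers two-sided, since they also resist motion away from the boundary. For the constraints $x\ge0$, formulas (1.3) give $v^i=-p^i$ if $p^i\le0$, and $v^i=-p^i\xi_i/(1+\xi_i)$ otherwise. Apart from the choice of damping factor, this is the modified system written down in [1] for the orthant.

**Theorem 1.** *Suppose, in addition, that the affine constraints among the $h^i$ define a bounded set. Then, for every $x_0\in X_0$, the solution of (1.2) stays in $X_0$ for all $t\ge0$, and $\Gamma(x(t))\to0$. If $\xi(s)=s^r$, $1\le r\le2$, then $\Gamma(x(t))\le C/t$, where $C$ depends neither on $A$ nor on $x_0$.*

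**Proof.** The gradient $G_v$ is locally Lipschitz, and strongly monotone in $v$. Hence $v(x,p)$ is locally Lipschitz, and (1.2) has a unique local solution. Put

$$S(x,p)=\max_v\{-\langle p,v\rangle-G(x,v)\}.$$

This function is continuously differentiable, with $S_p=-v$ and $S_x=-G_x$ at $v=v(x,p)$. By homogeneity, $2S=|v|^2+\sum\lambda_i^2\xi_i$. Along the solution, for almost all $t$,

$$\dot S=-\Big\langle\frac{d}{dt}A(x),\dot x\Big\rangle-\sum_i\lambda_i\langle h^i_{xx}v,v\rangle-\frac12\sum_i\lambda_i^3\xi_i\xi'(s_i)\le-\frac12\sum_i\lambda_i^3\xi_i\xi'(s_i).\tag{1.4}$$

In particular, $S$ and $v$ are bounded. Let $D$ be the diameter of $X$. By (1.3) and convexity,

$$\langle A(x),x-w\rangle\le D|v|+\sum_i\lambda_i\,(s_i+h^i(w)),\qquad w\in X.\tag{1.5}$$

Take $w=x_0$ and $2\varepsilon=\min_i|h^i(x_0)|$. Then $\sum\lambda_i(2\varepsilon-s_i)$ is bounded above. The multipliers with $s_i\ge\varepsilon$ satisfy $\lambda_i^2\le2S/\xi(\varepsilon)$, so all multipliers are bounded by some $\Lambda$. Consequently $\dot s_i\ge-\Lambda\xi(s_i)\ge-\mathrm{const}\cdot s_i$, and the boundary is not reached in finite time.

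Since the affine constraints define a bounded set, $|v|\le C_1\max_i\langle h^i_x,v\rangle_+=C_1\max_i\lambda_i\xi_i$. Therefore

$$S\le C_2\max_i\lambda_i^2\xi_i,\tag{1.6}$$

where $C_2$ depends only on the constraints and on $\xi$. Suppose that $S$ stays above a positive number. By (1.6), at each instant there is an index for which $\lambda_i$ and $s_i$ both exceed a fixed positive number. Then (1.4) bounds $\dot S$ by a negative constant, which is impossible. Thus $S\to0$. Since the $\lambda_i$ are bounded, $\lambda_i^2\xi(s_i)\to0$ implies $\lambda_is_i\to0$, and (1.5) gives $\Gamma\to0$.

If $\xi=s^r$, $1\le r\le2$, then $\xi'\ge\kappa\sqrt\xi$ and $\sqrt\xi\ge\kappa s$ on the range of the $s_i$, for some $\kappa>0$. Now (1.4)–(1.6) give $\dot S\le-C_3S^{3/2}$ and $\Gamma\le C_4\sqrt S$, with positive constants independent of $A$ and $x_0$. Hence $\Gamma\le2C_4/(C_3t)$. $\square$

The boundedness condition can always be met by adding redundant bounds on the variables. Neither linear independence of the active gradients nor uniqueness of the solution is required.

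The function $S$ is the analogue of the function used for the local analysis in Theorem 4 of [1]. It decreases globally here because the multipliers are non-negative. Lyapunov functions of this kind are classical for game dynamics on a simplex [2–4]. Allibhoy and Cortés [5] prove global stability for a flow with the hard restrictions $\langle h^i_x,v\rangle\le\alpha s_i$, and leave the analysis of its discretization open. One-sided scaling for bounds is also used in [6].

## 2 DISCRETE FORM OF THE METHOD

For $\xi(s)=s^2$, the barrier terms of $G$ penalize the relative rates at which the slacks are used up. In the discrete method we penalize a common upper bound $\gamma$ for these rates, and make an allowance for the curvature of the constraints.

Let $\|\cdot\|$ be any norm and $\|\cdot\|_*$ its dual. Let $L>0$ satisfy $\|A(x)-A(y)\|_*\le L\|x-y\|$ on $X$. We now take

$$X=\{x\in Q:h^i(x)\le0,\ 1\le i\le m\},$$

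where $Q$ is a compact convex set, such as a box, a ball or a simplex. The case $m=0$ is allowed. Put $l_i(x;y)=h^i(x)+\langle h^i_x(x),y-x\rangle$, and assume that

$$0\le h^i(y)-l_i(x;y)\le\tfrac12M_i\|y-x\|^2,\qquad x,y\in Q.\tag{2.1}$$

A step from $x$ covers a fraction $\gamma$ of the way to a point $w\in Q$. We represent it by an element of the convex cone

$$K=\{u=(z,\gamma):z=\gamma w,\ w\in Q,\ \gamma\ge0\}.$$

The displacement $v_x(u)=z-\gamma x$ is linear in $u$.

**Definition 1.** *A step cost is a continuous function $c:K\to[0,\infty)$, positively homogeneous of degree two, such that*

$$c((1-t)u_0+tu_1)\le(1-t)c(u_0)+tc(u_1)-t(1-t)\|v_x(u_1)-v_x(u_0)\|^2\tag{2.2}$$

*for all $u_0,u_1\in K$, $t\in[0,1]$, $x\in Q$. Its size is $R=\max_{w\in Q}c(w,1)$.*

Taking $u_0=0$, we see that

$$\|v_x(u)\|^2\le c(u)\le R\gamma^2.\tag{2.3}$$

If the norm is Euclidean and $Q$ lies in the ball $|x|\le r$, one can take $c=2|z|^2+2r^2\gamma^2$, with $R\le4r^2$. In general a step cost can be obtained from any prox-function.

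**Lemma 1.** *Let $\varphi:Q\to[0,\Theta]$ be continuous and strongly convex with modulus $1$ in the norm $\|\cdot\|$. Then*

$$c(\gamma w,\gamma)=\gamma^2\left[2(\varphi(w)+\Theta)^2/\Theta+16\Theta\right]$$

*is a step cost of size $R\le24\Theta$.*

**Proof.** Strong convexity at midpoints shows that the squared diameter of $Q$ is at most $8\Theta$. Put $\psi(u)=\gamma(\varphi(w)+\Theta)$, and write

$$u_t=(1-t)u_0+tu_1=\gamma_t(w_t,1),\qquad\bar\psi=(1-t)\psi(u_0)+t\psi(u_1).$$

We may assume $\gamma_t>0$. Strong convexity of $\varphi$ gives

$$\bar\psi-\psi(u_t)\ge\frac{t(1-t)\gamma_0\gamma_1}{2\gamma_t}\|w_1-w_0\|^2,$$

while $\bar\psi+\psi(u_t)\ge2\Theta\gamma_t$. Multiply these inequalities and use $\bar\psi^2\le(1-t)\psi(u_0)^2+t\psi(u_1)^2$. Since $c=2\psi^2/\Theta+16\Theta\gamma^2$, we obtain

$$(1-t)c(u_0)+tc(u_1)-c(u_t)\ge t(1-t)\left[2\gamma_0\gamma_1\|w_1-w_0\|^2+16\Theta(\gamma_1-\gamma_0)^2\right].$$

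If, say, $\gamma_0\le\gamma_1$, the bracket dominates the squared norm of

$$v_x(u_1)-v_x(u_0)=\gamma_0(w_1-w_0)+(\gamma_1-\gamma_0)(w_1-x).$$

The bound on $R$ follows from $\varphi\le\Theta$. $\square$

Fix a step cost. For $x\in X$ and $u=\gamma(w,1)$ put

$$B_i(x;u)=\gamma h^i(x)+\langle h^i_x(x),v_x(u)\rangle+M_ic(u)=\gamma\, l_i(x;w)+M_ic(u),$$

$$U(x)=\{u\in K:\gamma\le\tfrac12,\ B_i(x;u)\le0,\ 1\le i\le m\},$$

$$W(x,p;u)=-\langle p,v_x(u)\rangle-Lc(u).$$

The set $U(x)$ is convex and compact, and contains $0$. From now on $S(x,p)\ge0$ denotes the maximum of $W(x,p;\cdot)$ on $U(x)$, $u(x,p)$ the maximizer, and $v(x,p)=v_x(u(x,p))$. The method is

$$y_k=x_k+v(x_k,A(x_k)),\qquad x_{k+1}=x_k+v(x_k,A(y_k)),\qquad x_0\in X.\tag{2.4}$$

The same mapping is applied at every iteration, and $1/L$ plays the part of the step length. Both auxiliary problems are convex and use the constraints only through their linearizations at $x_k$. We assume that they are solved exactly. If $m=0$ and $c$ is taken from Lemma 1, the optimal $w$ minimizes $\langle p,w\rangle+\tau\varphi(w)$ on $Q$ for some $\tau$, so only a scalar parameter has to be searched for.

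The two-stage form of (2.4) is Korpelevich's [7], and $S$ is a variant of Fukushima's regularized gap [8]. Quadratic upper models of the constraints are used in [9]. The rate $\gamma$ appears as a decision variable in [10].

The analysis rests on the following property: a step admissible at the next point can be estimated as if it were admissible at the present one.

**Lemma 2.** *Let $x\in X$, $q\in\mathbb E^n$, $v=v(x,q)$ and $x'=x+v$. Then $x'\in Q$ and $h^i(x')\le h^i(x)/2$, so that $x'\in X$. Moreover,*

$$W(x,q;\bar u)\le S(x,q)-L\|v_x(\bar u)-v\|^2\quad\text{for all }\bar u\in U(x)\cup U(x').\tag{2.5}$$

**Proof.** Let $u=u(x,q)=\gamma(w,1)$. Then $x'=(1-\gamma)x+\gamma w\in Q$. By (2.1) and (2.3),

$$h^i(x')\le(1-\gamma)h^i(x)+B_i(x;u)\le h^i(x)/2.$$

Let $\bar u=\bar\gamma(\bar w,1)$ and $\delta=\|v_x(\bar u)-v\|$. We claim that

$$B_i(x;\bar u)\le\tfrac12M_i\delta^2.\tag{2.6}$$

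This is clear for $\bar u\in U(x)$. If $\bar u\in U(x')$, consider the point $\bar y=(1-\bar\gamma)x+\bar\gamma\bar w\in Q$, for which $\|\bar y-x'\|=\delta$. Since $l_i$ is affine in its second argument,

$$\begin{aligned}B_i(x;\bar u)-B_i(x';\bar u)&=l_i(x;\bar y)-l_i(x';\bar y)-(1-\bar\gamma)\,[h^i(x)-l_i(x';x)]\\&\le h^i(\bar y)-l_i(x';\bar y)\le\tfrac12M_i\delta^2.\end{aligned}$$

This proves (2.6).

Put $u_t=(1-t)u+t\bar u$, $0<t\le1/2$. By (2.2) and (2.6),

$$B_i(x;u_t)\le\tfrac12tM_i\delta^2-t(1-t)M_i\delta^2\le0.$$

Thus $u_t\in U(x)$, and

$$S(x,q)\ge W(x,q;u_t)\ge(1-t)S(x,q)+tW(x,q;\bar u)+t(1-t)L\delta^2.$$

Subtracting $(1-t)S(x,q)$, dividing by $t$ and letting $t\to0$, we get (2.5). $\square$

**Lemma 3.** *Let $x\in X$, let $p,q,p'$ be arbitrary vectors, and put $y=x+v(x,p)$, $x'=x+v(x,q)$. For every $u'=(z',\gamma')\in U(x')$,*

$$\frac{W(x',p';u')}{1-\gamma'}\le S(x,p)-\langle p'-p,x'-x\rangle-L\|x'-y\|^2+\frac{\|p'-q\|_*^2}{2L}.\tag{2.7}$$

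**Proof.** Put $u=u(x,q)$, $v=x'-x$, $\delta=\|v_x(u')-v\|$ and $N=W(x,p';u)$. By (2.5),

$$W(x,p';u')-N\le-L\delta^2+\|p'-q\|_*\delta\le\|p'-q\|_*^2/(4L).$$

Since $v_{x'}(u')=v_x(u')-\gamma'v$ and $\langle p',v\rangle\le-N$, we have

$$W(x',p';u')=W(x,p';u')+\gamma'\langle p',v\rangle\le(1-\gamma')N+\|p'-q\|_*^2/(4L).$$

Applying (2.5) with $p$ in place of $q$ and with $\bar u=u$, we find

$$N=W(x,p;u)-\langle p'-p,v\rangle\le S(x,p)-L\|x'-y\|^2-\langle p'-p,v\rangle.$$

It remains to use $1-\gamma'\ge1/2$. $\square$

## 3 RATE OF CONVERGENCE

Assume that some $\hat x\in X$ satisfies strictly every constraint with $M_i>0$. Put

$$\beta=\max_{i:\,M_i>0}\frac{M_iR}{|h^i(\hat x)|},\qquad V=\max_{x\in X,\ w,w'\in Q}\langle A(x),w-w'\rangle,\qquad H=LR+\beta V,$$

with $\beta=0$ if there are no such constraints. None of $\hat x$, $\beta$, $V$ is needed to run the method. We also introduce the gap of the linearized problem,

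$$g(x,p)=\max\{\langle p,x-w\rangle:w\in Q,\ l_i(x;w)\le0,\ 1\le i\le m\}.$$

By (2.1), $\Gamma(x)\le g(x,A(x))$.

**Lemma 4.** *Let $x\in X$, and let $\langle p,w-w'\rangle\le V$ for all $w,w'\in Q$. Let $\gamma$ be the last component of $u(x,p)$. Then*

$$t\,g(x,p)-Ht^2\le S(x,p)\le\gamma\, g(x,p),\qquad0\le t\le\tfrac12.\tag{3.1}$$

**Proof.** If $\gamma=0$, then $S=0$. If $\gamma>0$, the corresponding point $w$ satisfies $l_i(x;w)\le0$. The right-hand inequality follows in both cases.

The left-hand inequality is trivial when $\beta t\ge1$, since then $tg\le tV\le Ht^2$. Otherwise let $w_*$ attain the maximum defining $g$, and put $w=(1-\beta t)w_*+\beta t\hat x$. Then $l_i(x;w)\le\beta t\,h^i(\hat x)\le-tM_iR$, so that $t(w,1)\in U(x)$. Hence

$$S\ge t\langle p,x-w\rangle-LRt^2\ge tg-\beta Vt^2-LRt^2.\qquad\square$$

**Theorem 2.** *Let $A$ be monotone and $L$-Lipschitz on $X$, let (2.1) hold, and let a point $\hat x$ as above exist. For any $x_0\in X$, all points $x_k,y_k$ of (2.4) belong to $X$, and inequalities $h^i<0$ which hold at $x_0$ are preserved. Furthermore,*

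$$\Gamma(x_k)\le\frac{8H}{k-k_0+8}\quad\text{for all }k\ge k_0,\qquad k_0=\left\lceil4\ln\max\left\{1,\frac{2g(x_0,A(x_0))}{H}\right\}\right\rceil.\tag{3.2}$$

**Proof.** The first assertions follow from Lemma 2. Write $S_k=S(x_k,A(x_k))$ and $g_k=g(x_k,A(x_k))$. In (2.7) take

$$p=A(x_k),\quad q=A(y_k),\quad p'=A(x_{k+1}),\quad u'=u(x_{k+1},p').$$

By monotonicity and the Lipschitz condition, the right-hand side is at most $S_k$. Thus $S_{k+1}\le(1-\gamma')S_k$. If some $S_k=0$, then all later $S_j$ vanish, and so do the $g_j$, by (3.1). We may therefore consider only positive $S_k$. Lemma 4 gives

$$S_{k+1}\le\Big(1-\frac{S_{k+1}}{g_{k+1}}\Big)S_k,\qquad g_k\le\frac{S_k}{t}+Ht\quad(0<t\le\tfrac12),\qquad S_0\le\frac{g_0}2.\tag{3.3}$$

As long as $S_{k+1}>H/4$, the choice $t=1/2$ gives $g_{k+1}\le4S_{k+1}$, and hence $S_{k+1}\le\frac34S_k$. It follows that $S_k\le H/4$ for $k\ge k_0$.

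For these $k$, the choice $t=\sqrt{S_k/H}$ gives $g_k\le2\sqrt{HS_k}$. Put $a_k=2\sqrt{H/S_k}\ge4$. The first inequality in (3.3) yields

$$a_k^2\le a_{k+1}^2-a_{k+1}\le(a_{k+1}-\tfrac12)^2.$$

Consequently $a_k\ge4+(k-k_0)/2$. Since $\Gamma(x_k)\le g_k\le4H/a_k$, the theorem follows. $\square$

The number of constraints does not enter (3.2). For affine constraints and the cost of Lemma 1, $H\le24L\Theta$. Up to an absolute factor and the logarithmic delay $k_0$, this is the bound which Nemirovski's mirror-prox method [11] gives for averaged points, in a weaker measure of accuracy. On a simplex with the $\ell_1$ norm and the entropy, for example, we obtain $\Gamma(x_k)=O(L\ln n/k)$ for an arbitrary monotone $L$-Lipschitz operator. On Euclidean balls of radius $r$ and sufficiently large dimension, no deterministic first-order method improves on the order $Lr^2/k$, even for bilinear saddle problems [12].

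For the last iterate of the projected extragradient method the exact order is $k^{-1/2}$ [13, 14]. Anchored methods [15, 16] reach $1/k$ in the Euclidean norm, using coefficients which depend on $k$ and, under constraints, projections onto $X$. An adaptive anchor for Euclidean resolvent iterations is given in [17]. In other norms, the order $1/k$ at the current point is known for bilinear coupling and for games with linear utilities [18, 19]. Smoothed conditional-gradient steps, which resemble ours, give $k^{-1/2}$ up to logarithms for nonlinear monotone operators [20].

For functional constraints and merely monotone operators, the estimates of [21–24] are of order $k^{-1/2}$ or concern averaged, approximately feasible points. Regularization with inner iterations can give $1/k$ up to logarithms when the accuracy is prescribed. We know of no earlier explicit memoryless method with the estimate (3.2).

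Because (2.4) has no memory, it can follow a changing problem without restarts and without knowing the speed of change.

**Corollary.** *Let the $k$-th iteration use an operator $A_k$, with gap $\Gamma_k$. Suppose that the conditions of Theorem 2 hold for all $A_k$ with common $L$ and $V$, and that*

$$\langle A_{k+1}(x)-A_k(x),x-w\rangle\le\varepsilon\quad(x\in X,\ w\in Q),\qquad0<\varepsilon\le H/4.$$

*Then $\limsup\Gamma_k(x_k)\le2\sqrt{H\varepsilon}$.*

**Proof.** Define $S_k$ and $g_k$ with $A_k$. Apply (2.7) with $p'=A_k(x_{k+1})$ and $u'=u(x_{k+1},A_{k+1}(x_{k+1}))$. This gives $S_{k+1}\le(1-\gamma')S_k+\gamma'\varepsilon$. Put $t=\sqrt{\varepsilon/H}$. If $S_{k+1}>\varepsilon$, then (3.1) gives $\gamma'\ge t/2$. Hence $(S_k-\varepsilon)_+\to0$, and the assertion follows from $g_k\le S_k/t+Ht$. $\square$

If $X$ is simple enough to be kept in the auxiliary problem, the barrier can be moved away from it. The resulting iteration also exploits strong monotonicity automatically. Let $Q$ be a compact convex set containing the $\rho$-neighbourhood of $X$, $\rho>0$, and let $c$ be a step cost for $Q$. Replace $U(x)$ by

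$$U(x)=\{u\in K:\gamma\le1,\ x+v_x(u)\in X\}.\tag{3.4}$$

**Theorem 3.** *Let $A$ be $L$-Lipschitz on $X$, and let $\langle A(x)-A(y),x-y\rangle\ge\mu\|x-y\|^2$ with $\mu\ge0$. Put $H=LR$ and $\chi=\mu\rho^2/H$. The method (2.4), (3.4), which does not use $\mu$, satisfies*

$$\Gamma(x_k)\le H\min\left\{65/k,\ 4(1+\chi/6)^{-(k-1)/2}\right\},\qquad k\ge1.$$

**Proof.** Let $x=x_k$, $x'=x_{k+1}$, and let $p,q,p',u'$ be as in the proof of Theorem 2. Put $u=u(x,q)$, $v=x'-x$, $v'=v_{x'}(u')$, $d=\|x'-y_k\|$, and

$$e=Lc(u),\qquad b=e+Ld^2,\qquad T=b-\langle p'-q,v\rangle.$$

By (2.3), $|\langle p'-q,v\rangle|\le Ld\|v\|\le b/2$, so $T\le3b/2$. Also $b\le2H$ and $\chi\le1$, since $R$ bounds the squared diameter of $Q$.

Comparing $u$ with $tu$, $t<1$, gives $\langle q,v\rangle+2e\le0$. The displacement $v$ can also be realized with $\gamma=\min(1,\|v\|/\rho)$, so $e\le H\|v\|^2/\rho^2$. Finally, (2.5) remains valid for $\bar u\in U(x)$, by (2.2) and convexity of $U(x)$. Together these facts give

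$$T\le W(x,p';u)+Ld^2\le S_k-\mu\|v\|^2\le S_k-\chi e.\tag{3.5}$$

For $0\le t\le1$, the step $(1-t\gamma')u+tu'$ has displacement $v+tv'$ from $x$ and belongs to $U(x)$. Differentiating at $t=0$ and using the optimality of $u$, we get

$$-\langle q,v'\rangle\le L\Delta-2\gamma'e,\qquad\Delta=\lim_{t\downarrow0}\frac{c(u+tu')-c(u)}{t}.\tag{3.6}$$

By homogeneity and (2.2), $\Delta\le c(u)+c(u')-\delta^2$, where $\delta=\|v_x(u')-v\|$. Applying the same bound to positive multiples of $u'$ gives also $\Delta\le2\sqrt{c(u)c(u')}$.

Insert the first bound in (3.6), and write $v'=(v_x(u')-v)+(1-\gamma')v$. Then

$$\begin{aligned}S_{k+1}&\le(1-2\gamma')e-(1-\gamma')\langle p'-q,v\rangle+Ld\delta-L\delta^2\\&\le T-\tfrac34Ld^2-\gamma'\big(2e-\langle p'-q,v\rangle\big)\le T-\tfrac14Ld^2-\gamma'e.\end{aligned}\tag{3.7}$$

The second bound gives

$$S_{k+1}\le\big(2\sqrt e+\sqrt{Ld^2}\big)\sqrt{Lc(u')}\le\gamma'\sqrt{5bH}.$$

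By (3.5) and (3.7), $S_k-S_{k+1}\ge\frac14\max(\chi,\gamma')\,b$ and $S_{k+1}\le3b/2\le3H$. Therefore

$$S_k-S_{k+1}\ge\max\left\{\frac{\chi S_{k+1}}6,\ \frac{S_{k+1}^{3/2}}{11\sqrt H}\right\}.$$

The first term gives $S_k\le3H(1+\chi/6)^{-(k-1)}$. The second, together with $(1+t)^{-1/2}\le1-2t/5$ for $0\le t\le1/4$, shows that $\sqrt{H/S_k}$ increases by at least $1/28$ per iteration while $S_k>0$. Thus $S_k\le784H/k^2$.

The steps $t(w,1)$, $w\in X$, $0\le t\le1$, are admissible, so $S_k\ge t\Gamma(x_k)-Ht^2$. For $k\ge1$ this yields $\Gamma(x_k)\le4\sqrt{HS_k/3}$, on taking $t=\sqrt{S_k/(3H)}$, or $t\to0$ if $S_k=0$. Both estimates follow. $\square$

In the Euclidean case, with $X$ in a ball of radius $r$ and $Q$ the concentric ball of radius $2r$, we have $\chi=\mu/(16L)$.

## 4 SADDLE POINTS AND GAMES

Let $F(x_1,x_2)$ be convex in $x_1\in X_1$ and concave in $x_2\in X_2$, with a Lipschitz gradient. Its saddle points are the solutions of (1.1) with $X=X_1\times X_2$ and $A=(F_{x_1},-F_{x_2})$, and

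$$\max_{X_2}F(x_1,\cdot)-\min_{X_1}F(\cdot,x_2)\le\Gamma(x_1,x_2).$$

Theorem 2 applies directly, but it is natural to let each player choose a separate $\gamma$.

More generally, let $X=X_1\times\dots\times X_N$ and $\|x\|^2=\sum_j\|x_j\|_j^2$. Suppose that each $X_j$ has the form described in Section 2, with its own step cost and its own point $\hat x_j$. Define $H_j=LR_j+\beta_jV_j$ and the linearized gap of block $j$ using the $j$-th component of $A$.

**Theorem 4.** *Let $A$ be monotone and $L$-Lipschitz on $X$. Let each block perform the steps (2.4) of Section 2, using only its own constraints and its own component of $A$. Then all iterates are feasible, and (3.2) holds with $H=\sum_jH_j$ and with $g$ the sum of the linearized gaps of the blocks.*

**Proof.** Let $S^j_k$, $g^j_k$, $\gamma^j_k$ refer to the first auxiliary problem of block $j$ at iteration $k$, and let $S_k$, $g_k$ be the sums over $j$. Adding the inequalities (2.7), we obtain

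$$\sum_j\frac{S^j_{k+1}}{1-\gamma^j_{k+1}}\le S_k.$$

Suppose that $S_{k+1}>0$, and put $\bar\gamma=\sum_j\gamma^j_{k+1}S^j_{k+1}/S_{k+1}$. Jensen's inequality gives $S_{k+1}\le(1-\bar\gamma)S_k$. By Lemma 4, $S^j\le(\gamma^jS^jg^j)^{1/2}$, so Cauchy's inequality gives $\bar\gamma\ge S_{k+1}/g_{k+1}$. This is the first relation in (3.3). The other two follow by adding the inequalities (3.1). The rest of the proof of Theorem 2 uses only (3.3). $\square$

As an example take $X=[0,1]^n$, with each coordinate a block and $c(z,\gamma)=z^2+(\gamma-z)^2$. Condition (2.2) follows from $v_x(u)=(1-x)z-x(\gamma-z)$, and $R_j=1$. The auxiliary problem has the explicit solution

$$v^j(x,p)=\begin{cases}-\tfrac12x^j\min\{1,\ x^jp^j/L\},&p^j\ge0,\\[2pt] \tfrac12(1-x^j)\min\{1,\ (1-x^j)|p^j|/L\},&p^j<0.\end{cases}$$

This is the barrier-dropping rule of [1] with a quadratic barrier and a truncated step. Estimate (3.2) holds with $H=nL$, where $n$ is the squared diameter of the cube.

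We finally show that the lack of smoothness at $p=0$ is essential. Let $X=[-1,1]^2$ and $F=ax^1x^2$, $|a|\le1$. Then $A=aJx$, where $Jx=(x^2,-x^1)$, and the gap is $\Gamma_a(x)=|a|(|x^1|+|x^2|)$.

**Theorem 5.** *Let the mappings $T_a:X\to X$ satisfy $|T_a(x)-x|\le C|a|$ on $X$. Suppose that, in a fixed neighbourhood of the origin,*

$$|T_a(x)-x+aM(x)Jx|\le Ca^2,$$

*where $M(x)$ is a smooth symmetric positive definite matrix. Then for every $x_0\in X\setminus\{0\}$ there is $\kappa>0$ such that the iterates $x_{k+1}=T_a(x_k)$ satisfy*

$$\sup_{|a|\le1}\Gamma_a(x_k)\ge\kappa/\sqrt k,\qquad k\ge1.$$

**Proof.** Put $Z(x)=-M(x)Jx$. In polar coordinates, its trajectories near the origin satisfy $r^2\dot\theta=\langle Jx,MJx\rangle>0$, and $d\ln r/d\theta$ is bounded. For small $b>0$, let $r(\theta;b)$ be the trajectory with $r(0;b)=b$. Let $\Pi$ be the inverse of the return map $b\mapsto r(2\pi;b)$.

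Choose a smooth non-decreasing function $\eta(\theta)$, equal to $0$ near $0$ and to $1$ near $2\pi$. The curves

$$r=r\big(\theta;\,(1-\eta(\theta))b+\eta(\theta)\Pi(b)\big),\qquad0\le\theta\le2\pi,$$

close smoothly, and their radius has a positive derivative in $b$. They therefore define a smooth function $b(x)$ in a punctured neighbourhood of the origin. Along a trajectory of $Z$,

$$\big(1-\eta+\eta\,\Pi'(b)\big)\frac{db}{d\theta}=\eta'(\theta)\,(b-\Pi(b)).$$

By continuity, there are arbitrarily small $0<b_1<b_2$ and a sign $\sigma=\pm1$ such that $\sigma(b-\Pi(b))\ge0$ on $[b_1,b_2]$. Choose them so that $x_0$ lies outside the curve $b=b_2$. Composing $b(x)$ with a smooth non-decreasing cut-off, we obtain a smooth function $\omega$ on the plane. It equals $0$ inside the curve $b=b_1$, equals $1$ outside the curve $b=b_2$, and satisfies $\sigma\langle\omega_x,Z\rangle\ge0$ between them.

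If $a$ has sign $\sigma$, Taylor's formula gives $\omega(T_a(x))\ge\omega(x)-C_1a^2$ on $X$, with a constant $C_1\ge1$. For $a=\sigma(2C_1k)^{-1/2}$ we get $\omega(x_k)\ge1/2$. Thus $x_k$ lies outside the fixed curve $b=b_1$, and $\Gamma_a(x_k)\ge\mathrm{const}\cdot|a|$. $\square$

Theorem 5 covers the constant-step Euler and extragradient schemes for the method of [1] with smooth two-sided barriers, whenever they keep the iterates in $X$. It also covers the projected extragradient method, and mirror-prox with a strongly convex prox-function smooth near the origin. It is a nonlinear counterpart of the lower bound of [13] for linear stationary iterations. On the same problems, Theorem 4 with $L=1$ gives $\Gamma_a(x_k)=O(1/k)$, uniformly in $a$ and $x_0$.

## REFERENCES

1. Yu.G. Evtushenko and V.G. Zhadan, (1978). A relaxation method for non-linear programming problem, *U.S.S.R. Comput. Maths. Math. Phys.*, **17**, 73–87.
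2. G.W. Brown and J. von Neumann, (1950). Solutions of games by differential equations, *Ann. Math. Studies*, **24**, 73–79.
3. M.J. Smith, (1984). The stability of a dynamic model of traffic assignment: an application of a method of Lyapunov, *Transportation Sci.*, **18**, 245–252.
4. J. Hofbauer and W.H. Sandholm, (2009). Stable games and their dynamics, *J. Econ. Theory*, **144**, 1665–1693.
5. A. Allibhoy and J. Cortés, (2023). Anytime solvers for variational inequalities: the (recursive) safe monotone flows, arXiv:2311.09527.
6. T.F. Coleman and Y. Li, (1996). An interior trust region approach for nonlinear minimization subject to bounds, *SIAM J. Optim.*, **6**, 418–445.
7. G.M. Korpelevich, (1976). The extragradient method for finding saddle points and other problems, *Ekonomika i Mat. Metody*, **12**, 747–756.
8. M. Fukushima, (1992). Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, *Math. Program.*, **53**, 99–110.
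9. A. Auslender, R. Shefi and M. Teboulle, (2010). A moving balls approximation method for a class of smooth constrained minimization problems, *SIAM J. Optim.*, **20**, 3232–3259.
10. J. Zeng, B. Zhang, Z. Li and K. Sreenath, (2021). Safety-critical control using optimal-decay control barrier function with guaranteed point-wise feasibility, *Proc. American Control Conf.*
11. A. Nemirovski, (2004). Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, *SIAM J. Optim.*, **15**, 229–251.
12. Y. Ouyang and Y. Xu, (2021). Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.*, **185**, 1–35.
13. N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar, (2020). Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, *Proc. COLT*.
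14. Y. Cai, A. Oikonomou and W. Zheng, (2022). Finite-time last-iterate convergence for learning in multi-player games, *Proc. NeurIPS*.
15. T. Yoon and E.K. Ryu, (2021). Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, *Proc. ICML*.
16. Y. Cai and W. Zheng, (2023). Doubly optimal no-regret learning in monotone games, *Proc. ICML*.
17. J.J. Suh, J. Park and E.K. Ryu, (2023). Continuous-time analysis of anchor acceleration, *Proc. NeurIPS*.
18. Yu. Nesterov, (2005). Excessive gap technique in nonsmooth convex minimization, *SIAM J. Optim.*, **16**, 235–249.
19. Y. Cai, H. Luo, C.-Y. Wei and W. Zheng, (2025). From average-iterate to last-iterate convergence in games: a reduction and its applications, *Proc. NeurIPS*.
20. Z. Chen and E. Mazumdar, (2024). Last-iterate convergence for generalized Frank–Wolfe in monotone variational inequalities, *Proc. NeurIPS*.
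21. T. Yang, M.I. Jordan and T. Chavdarova, (2022). Solving constrained variational inequalities via a first-order interior point-based method, arXiv:2206.10575.
22. D. Boob, Q. Deng and M. Khalafi, (2023). First-order methods for stochastic variational inequality problems with function constraints, arXiv:2304.04778.
23. L. Zhang, N. He and M. Muehlebach, (2024). Primal methods for variational inequality problems with functional constraints, arXiv:2403.12859.
24. Y. Yao, L.O. Jolaoso, Y. Shehu and J.-C. Yao, (2026). Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds, arXiv:2609.32981.
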